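# On Compact Sets with a Locally Single-Valued Generalized f-Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give $\mathbb R^d$ a smooth, strictly convex norm. We ask which compact sets $S$ admit a finite convex function $f$ such that the generalized $f$-projection $\pi_S^f$ is single-valued near the functionals whose unconstrained $f$-projection lies in $S$. For $f=0$ and the Euclidean norm, this property is positive reach. We characterize these sets as the contact sets of two convex functions with separated subgradients, and deduce that they are WDC (weakly delta-convex). In the plane they are exactly the compact WDC sets. In every dimension they include all compact polyhedra, and a compact Lipschitz domain is one of them exactly when it is a DC domain. For each $d\ge3$ we construct a compact WDC set for which no such $f$ exists.

**2020 Mathematics Subject Classifications:** 49J52, 41A65, 26B25, 53C65

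**Key Words and Phrases:** generalized $f$-projection, prox-regularity, positive reach, WDC set

## 1. Introduction

The generalized projection $\pi_S$ onto a closed convex set is due to Alber [1]. Wu and Huang [2] added a convex term $f$ to Alber's functional and obtained the operator $\pi_S^f$. Nonconvex sets were treated by Bounkhel and Bachar [3] and by Bounkhel [4]. Al Tane and Lee [5] then related the single-valuedness and continuity of $\pi_S^f$ on an open set to the differentiability of the value function $M_{f,S}$. They proposed using $f$-projections to extend prox-regularity.

Related results are known for Bregman projections. Under standard assumptions, global single-valuedness forces convexity [6]. Laude, Ochs and Cremers [7] obtained local single-valuedness from prox-regularity relative to a given Legendre function. In these works the function is part of the data. Here we regard it as the unknown:

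*Which nonconvex sets acquire a locally single-valued projection for a suitable convex $f$?*

The answer involves a class from integral geometry. Federer [8] defined sets of positive reach by uniqueness of nearest points and constructed their curvature measures. Bangert [9] described them as regular sublevel sets of semiconvex functions. Replacing semiconvex functions by differences of convex functions, Pokorný and Rataj [10] obtained the much larger class of WDC sets. These still have curvature measures and satisfy the kinematic formulas [11], but they may branch or have reentrant corners, and their nearest points need not be locally unique.

We work with compact sets in $\mathbb R^d$ and finite convex $f$. We show that local uniqueness of the $f$-projection forces a set to be WDC. In the plane the converse holds, so planar WDC sets have a description of Federer's type. The converse fails in every dimension $d\ge3$, where we give an analytic criterion and settle the cases of polyhedra and Lipschitz domains. The planar result uses the structure theorem of Pokorný, Rataj and Zajíček [12].

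## 2. Mathematical Preliminaries

Throughout, $X=\mathbb R^d$, $d\ge2$, has a smooth and strictly convex norm $\|\cdot\|$. We identify $X^*$ with $\mathbb R^d$ through the usual inner product. The set $S\subset X$ is nonempty and compact, and $f:X\to\mathbb R$ is convex. We write $|\cdot|$ for the Euclidean norm, $d_S$ for the Euclidean distance to $S$, and $\operatorname{bd}S$ for the boundary. The symbol $\partial$ denotes the Clarke subdifferential, whose usual calculus we use [13]. We abbreviate $g-\langle p,\cdot\rangle$ to $g-p$.

A function is *DC* if it is a difference of two convex functions. It is *semiconvex* if it is locally the sum of a convex and a smooth function. We need the following facts.

**(F1)** Let $k:X\to\mathbb R$ be lower semicontinuous with $k(x)/|x|\to\infty$, and let $G$ be its convex envelope. Then $G-p$ and $k-p$ have the same minimum, and the minimizers of $G-p$ form the convex hull of those of $k-p$ [14, Section X.1.5]. If $k$ is strictly convex, the minimizer is unique and continuous in $p$.

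**(F2)** Compositions of DC maps are locally DC, and locally DC functions on open convex sets are DC [15]. A continuous function on an open convex set which agrees at each point with one of finitely many DC functions is DC [16, Lemma 4.8].

**(F3)** Semiconvexity is preserved by smooth changes of variables, and Clarke subgradients of semiconvex functions are Fréchet subgradients. If $g$ is semiconvex on $U$ and $\chi\ge0$ is smooth with compact support in $U$, then $\chi g+C|\cdot|^2$ is convex for large $C$. Indeed, the distributional Hessian of $\chi g$ is bounded below.

**Definition 1.** As in [5], put
$$V^f(p,x)=\|p\|_*^2-2\langle p,x\rangle+\|x\|^2+f(x),\qquad M_{f,S}(p)=\min_{x\in S}V^f(p,x),$$
and let $\pi_S^f(p)$ be the set of minimizers.

Thus $\pi_S^f(p)$ is the set of minimizers of $h-p$ on $S$, where
$$h=h_f=\tfrac12\big(\|\cdot\|^2+f\big).$$
The unconstrained projection $\pi_X^f(p)$ is a single point $y(p)$, which depends continuously on $p$. The counterpart of $S$ in $X^*$ is the compact set
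$$Z_f=\{p:y(p)\in S\}=\partial h(S).$$

**Definition 2.** The set $S$ is *$f$-prox-regular* if $\pi_S^f$ is single-valued on a neighbourhood of $Z_f$.

By compactness, $\pi_S^f$ is then continuous there, so this is the property studied in [5, Theorem 1]. For $f=0$ and the Euclidean norm we have $Z_f=S$, and the definition says that $S$ has positive reach.

**Definition 3** ([10, 17]). The set $S$ is *WDC* if $S=\varphi^{-1}(0)$ for a DC function $\varphi:X\to[0,\infty)$ such that $\liminf|v_n|>0$ whenever $x_n\notin S$, $x_n\to s\in S$ and $v_n\in\partial\varphi(x_n)$.

**Definition 4.** Convex functions $G\ge H$ on $X$ form a *separated pair* for $S$ if $S=\{G=H\}$ and
$$x_n\notin S,\quad x_n\to s\in S,\quad p_n\in\partial G(x_n),\quad p_n\to p\quad\Longrightarrow\quad p\notin\partial H(s).\tag{1}$$

We also use three geometric notions.

- $S$ is a *Lipschitz domain* (a *DC domain*) if near each boundary point it is, in some orthonormal coordinates, the hypograph of a Lipschitz (DC) function.
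- $S$ satisfies the *exterior cone condition* if there are $r,R>0$ such that each $x$ with $0<d_S(x)\le1$ lies in a convex set which misses $S$ and contains a closed ball of radius $r$ inside $B(x,R)$.
- For $d=2$, a point $s$ is a *reentrant corner* if, in some orthonormal coordinates centred at $s$, there is a DC function $F$ with $F(0)=0$ and $F'_-(0)<F'_+(0)$ such that, near $s$, its graph lies in $S$ and its strict epigraph misses $S$.

The next fact is part of [12, Theorem 8.14], which is restated in [17, Section 3].

**(F4)** If $S\subset\mathbb R^2$ is WDC and $a\in\operatorname{bd}S$, then one of the following holds in every sufficiently small open disc $U$ centred at $a$. All coordinates are orthonormal and centred at $a$.

- **(A)** $S\cap U=\{a\}$.
- **(B)** $S\cap U=\{x\in U:x_1\ge0,\ F_1(x_1)\le x_2\le F_2(x_1)\}$. Here $F_1,F_2$ are DC, $F_1\le F_2$ for small $x_1\ge0$, and both have value and right derivative $0$ at $0$.
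- **(C)** $U\setminus S$ is a finite disjoint union of sectors. Each has, in its own coordinates, the form $\{x\in U:x_2>F(x_1)\}$ with $F$ DC and $F(0)=0$.

**Example 1.** In the Euclidean plane let $S=([-1,1]\times\{0\})\cup(\{0\}\times[-1,1])$. Each point $(t,t)$, $t\neq0$, has two nearest points in $S$. Now take $f(x)=2\max\{|x_1|,|x_2|\}$. Then
$$Z_f=2S\cup\{|p_1|+|p_2|\le1\}\subset\{\min_i|p_i|\le\tfrac12\}.$$
On $S$, the function $h-p$ equals $\sum_i(\frac12x_i^2+|x_i|-p_ix_i)$. The unique minimizer of this sum over $[-1,1]^2$ has coordinates $\operatorname{sgn}(p_i)\min\{(|p_i|-1)^+,1\}$. It lies in $S$ when $\min_i|p_i|\le1$. Hence $S$ is $f$-prox-regular.

**Example 2.** *For every $d\ge3$ there is a compact WDC set, homeomorphic to a ball, which fails the exterior cone condition.*

**Proof.** Write $x=(w,z)\in\mathbb C\times\mathbb R^{d-2}$. Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $2\pi$ on $[2,\infty)$. Put $E(w,t)=e^{i\vartheta(|w|/t)}w$ for $t>0$ and $E(w,t)=w$ for $t\le0$. This map is positively homogeneous of degree one and smooth off the origin. Its components therefore become convex after adding a large multiple of $|(w,t)|$.

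It follows that $T(w,z)=(E(w,|z|^2),z)$ is DC, locally Lipschitz and smooth off the origin. It preserves $|x|$, and its inverse has the same form with $-\vartheta$. Let
$$Q=\{|x|\le1,\ \operatorname{Im}w\le0\},\qquad S=T^{-1}(Q).$$
The DC function $d_Q\circ T$ vanishes exactly on $S$ and is $C^1$ off $S$. Its gradient is bounded away from zero on bounded subsets of $X\setminus S$, since $T^{-1}$ is locally Lipschitz. So $S$ is WDC.

Suppose the cone condition holds with constants $r,R$. Take $x=(i\tau^2/2,z)\notin S$ with $|z|=\tau$ small. There is $x'=(w',z')$ with $|w'|\ge r$, $|x'-x|\le R$ and $[x,x']\cap S=\emptyset$. Consider
$$(w(t),z(t))=x+t(x'-x),\qquad 0\le t\le4\tau^2/r.$$
Along this segment $|z(t)|=\tau+O(\tau^2)$, and at its end $|w(t)|\ge3\tau^2$. Hence $\vartheta(|w(t)|/|z(t)|^2)$ changes by $2\pi$.

The segment lies in the unit ball and misses $S$. So $E(w(t),|z(t)|^2)$ stays in the open upper half-plane, and its argument changes by less than $\pi$ in absolute value. The same bound holds for $w(t)$, which runs along a segment missing $0$. These two changes differ by $2\pi$, a contradiction. □

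## 3. On the sets S that are f-prox-regular for some f

The first two lemmas give a counterpart, for $\pi_S^f$, of Bangert's theorem [9].

**Lemma 1.** *If $(G,h_f)$ is a separated pair for $S$, then $S$ is $f$-prox-regular. If the norm is Euclidean, $\pi_S^f$ is Lipschitz on a neighbourhood of $Z_f$.*

**Proof.** Put $G_\tau=(1-\tau)G+\tau h$. We claim that $(G_\tau,h)$ is separated for small $\tau>0$. Otherwise there are $\tau_n\to0$, $s_n\in S$, $\xi_n\in\partial h(s_n)$, $x_n\notin S$ and $p_n\in\partial G_{\tau_n}(x_n)$ with $|x_n-s_n|+|p_n-\xi_n|\to0$. The distance from $p_n$ to $\partial G(x_n)$ is $O(\tau_n)$, so a convergent subsequence contradicts (1).

Fix such a $\tau$. The function $G_\tau-p$ has a unique minimizer $z(p)$, continuous in $p$. Since $G_\tau=h$ on $S$, we have $\pi_S^f(p)=\{z(p)\}$ whenever $z(p)\in S$.

Let $s\in S$ and $\xi\in\partial h(s)$. Then $\xi\in\partial G_\tau(s)$, so $z(\xi)=s$. A sequence $p_n\to\xi$ with $z(p_n)\notin S$ would contradict (1) for $(G_\tau,h)$. Hence $\pi_S^f=z$ near $Z_f$. In the Euclidean case $G_\tau-\frac\tau2|\cdot|^2$ is convex, so $z$ is $1/\tau$-Lipschitz. □

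**Lemma 2.** *If $S$ is $f$-prox-regular, then it has a separated pair $(G,h_f)$ such that, for some $\varepsilon,L>0$,*
$$G-h_f\ge\varepsilon\min\{1,d_S/L\}.\tag{2}$$
*Moreover, $S$ satisfies the exterior cone condition.*

**Proof.** Let
$$\mu(p)=\min_X(h-p),\qquad D(p)=\min_S(h-p)-\mu(p).$$
The function $D$ is continuous and nonnegative, and its zero set is $Z_f$. Testing $\mu(p)$ at $\rho p/|p|$, with a fixed $\rho>\max_S|x|$, shows that $D(p)\to\infty$ as $|p|\to\infty$. So for some $\varepsilon>0$, $\pi_S^f(p)$ is a single point $u(p)$ on the compact set $\{D\le\varepsilon\}$. Let $L>0$ bound $|y(p)-u(p)|$ on this set.

Let $k=h$ on $S$ and $k=h+\varepsilon$ off $S$, and let $G$ be the convex envelope of $k$. Then $h\le G\le h+\varepsilon$, and $G=h$ on $S$. By (F1), $\min(G-p)=\mu(p)+\min\{D(p),\varepsilon\}$ and
$$\operatorname{argmin}(G-p)=\begin{cases}\{u(p)\},&D(p)<\varepsilon,\\ [u(p),y(p)],&D(p)=\varepsilon,\\ \{y(p)\},&D(p)>\varepsilon.\end{cases}$$

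Let $x\notin S$ and $p\in\partial G(x)$. Then $x$ minimizes $G-p$, so
$$D(p)\ge\varepsilon,\qquad (G-p)(x)=\mu(p)+\varepsilon.\tag{3}$$
If $D(p)>\varepsilon$, then $x=y(p)$ and $G(x)-h(x)=\varepsilon$. Otherwise $x=(1-t)u(p)+ty(p)$ with $d_S(x)\le tL$. Convexity gives $(h-p)(x)\le\mu(p)+(1-t)\varepsilon$, and hence $G(x)-h(x)\ge t\varepsilon$. This proves (2), and so $S=\{G=h\}$. Condition (1) follows from (3), because $D$ is continuous and vanishes on $\partial h(S)$.

Finally, the convex set $\{h-p<\mu(p)+\varepsilon\}$ misses $S$ and contains $x$, by (2) and (3). For $d_S(x)\le1$, both $p$ and $y(p)$ stay bounded. Since $h$ is locally Lipschitz, this convex set contains a ball of fixed radius about $y(p)$. □

**Lemma 3.** *A set with a separated pair $(G,H)$ is WDC.*

**Proof.** Take $\varphi=G-H$, so that $\partial\varphi(x)\subset\partial G(x)-\partial H(x)$. If Definition 3 fails for $\varphi$, there are $x_n\notin S$ tending to $s\in S$, $p_n\in\partial G(x_n)$ and $\xi_n\in\partial H(x_n)$ with $p_n-\xi_n\to0$. A cluster point of $(p_n)$ then lies in $\partial H(s)$, contrary to (1). □

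We now construct separated pairs. The first construction extends the familiar description of $k$-sparse vectors by equality of the $\ell_1$ norm and the largest-$k$ norm (see [18]).

**Lemma 4.** *A finite union $S$ of convex polytopes has a separated pair of piecewise affine functions.*

**Proof.** Choose affine functions $\lambda_1,\dots,\lambda_m$ such that each polytope is an intersection of some of the sets $\{\lambda_i\ge0\}$. Put
$$G=\sum_i|\lambda_i|,\qquad H=\max_{s\in S}\sum_i\operatorname{sgn}(\lambda_i(s))\,\lambda_i,$$
where $\operatorname{sgn}0=0$. The maximum involves finitely many functions, and $H\le G$ with equality on $S$. If $H(x)=G(x)$ and $s$ attains the maximum at $x$, then $\lambda_i(s)\ge0$ implies $\lambda_i(x)\ge0$. Thus $x\in S$.

Suppose (1) fails with limit $p\in\partial H(s)$. There are only finitely many sets $\partial G(x)$, all closed, so $p\in\partial G(x)$ for some $x\notin S$. Then
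$$H(x)\ge H(s)+\langle p,x-s\rangle=G(s)+\langle p,x-s\rangle\ge G(x),$$
a contradiction. □

For curved sets we glue local data. A *local pair* on an open set $U$ consists of semiconvex functions $G\ge H$ on $U$ with $\{G=H\}=S\cap U$.

**Lemma 5.** *Let $(G_i,H_i)$ be local pairs on open sets $U_1,\dots,U_m$ covering $\operatorname{bd}S$. Suppose that*
$$0\notin\operatorname{co}\{p_i-\xi_i:s\in U_i\}\tag{4}$$
*whenever $x_n\notin S$, $x_n\to s\in S$ and, for each $i$ with $s\in U_i$, $p_i$ is a limit of vectors $p_{i,n}\in\partial G_i(x_n)$ and $\xi_i\in\partial H_i(s)$. Then $S$ has a separated pair.*

**Proof.** Take smooth $\chi_i\ge0$ with compact support in $U_i$ and $\sum_{i=1}^m\chi_i=1$ on $\operatorname{bd}S$. Take a smooth $\chi_0\ge0$ which vanishes exactly on $S$ and is constant outside a ball. By (F3), for large $C$ the functions
$$G=\chi_0+\sum_{i=1}^m\chi_iG_i+C|\cdot|^2,\qquad H=\sum_{i=1}^m\chi_iH_i+C|\cdot|^2$$
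are convex. Also $G\ge H$ and $\{G=H\}=S$.

Let $x_n,p_n,s,p$ be as in (1), and let $\xi\in\partial H(s)$. Expand $p_n$ and $\xi$ by the sum and product rules, and pass to a subsequence along which all terms converge. Since $G_i(s)=H_i(s)$ and $\nabla\chi_0(s)=0$, we get $p-\xi=\sum_i\chi_i(s)(p_i-\xi_i)$. This is nonzero by (4). □

The next lemma is a form of the argument by singularities of convex functions used for Lipschitz domains in [12]. We include its short proof.

**Lemma 6.** *Let $W\subset\mathbb R^{d-1}$ be an open ball, $I$ a bounded open interval, and $F:W\to I$ continuous. Let $\psi=A-B$ with $A,B$ convex and Lipschitz on $W\times I$. Suppose $\psi(w,t)=0$ for $t\le F(w)$ and $\psi(w,t)\ge2c(t-F(w))$ for $t\ge F(w)$, where $c>0$. Then $F$ is DC.*

**Proof.** The derivative of $A(w,\cdot)$ jumps by at least $2c$ at $F(w)$. So its subdifferential there contains $jc$ and $(j+1)c$, for an integer $j$ in a fixed finite set. The functions $m_j(w)=\inf_{t\in I}(A(w,t)-jct)$ are convex, and for this $j$ we have $F(w)=(m_j(w)-m_{j+1}(w))/c$. Now apply (F2). □

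**Lemma 7.** *An $f$-prox-regular Lipschitz domain is a DC domain. Every compact DC domain has a separated pair.*

**Proof.** Near a boundary point of a Lipschitz domain $\{t\le F(w)\}$, the distance $d_S$ is comparable to $(t-F(w))^+$. The first claim follows from (2) and Lemma 6, applied to $G-h$.

Now let $S$ be a DC domain. Cover $\operatorname{bd}S$ by finitely many of its charts $O_b$, with upward unit vectors $e_b$. There is $\delta>0$ such that $x+te\notin S$ for $x\in O_b\cap\operatorname{bd}S$, $|e-e_b|\le\delta$ and all small $t>0$. Let $(\beta_b)$ be a smooth partition of unity near $\operatorname{bd}S$ with compact supports in the $O_b$, and put $\nu=\sum_b\beta_be_b$.

Fix $s\in\operatorname{bd}S$. Near $s$, write $S=\{\theta\le0\}$, where $\theta(w,t)=t-F(w)$ and $F$ is DC. Where $\nabla\theta(w,t)$ exists, it equals the gradient at the boundary point $(w,F(w))$. So near $s$ we have $\langle\nabla\theta,e\rangle\ge0$ whenever $s\in\operatorname{supp}\beta_b$ and $|e-e_b|\le\delta$. Since $|\nabla\theta|\ge1$, this gives
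$$\langle\nabla\theta,\nu\rangle\ge\delta\quad\text{almost everywhere near }s.$$

In particular $\nu(s)\ne0$, and there is a smooth local diffeomorphism $\Phi$ with $\Phi(0)=s$ and $\partial_t\Phi=\nu\circ\Phi$. The locally DC function $\theta\circ\Phi$ increases in $t$ at rate at least $\delta$. On a small box $W\times I$, its zero set is therefore the graph of a Lipschitz function $\widetilde F:W\to I$. Lemma 6, applied to $(\theta\circ\Phi)^+$, gives $\widetilde F=A-B$ with $A,B$ convex. Define a local pair by
$$H_s(\Phi(w,t))=A(w),\qquad G_s(\Phi(w,t))=\max\{A(w),\,t+B(w)\}.$$

Along the flow of $\nu$, $H_s$ is constant, and off $S$ the function $G_s$ increases at unit rate. Thus $\langle\xi,\nu(x)\rangle=0$ for $\xi\in\partial H_s(x)$, and $\langle p,\nu(x)\rangle=1$ for $x\notin S$ and $p\in\partial G_s(x)$. Choose finitely many of these pairs covering $\operatorname{bd}S$. Every vector in (4) has inner product $1$ with $\nu(s)$, so Lemma 5 applies. □

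At a branch point, such as the centre of the cross in Example 1, there is no transversal vector field. In the plane we use a polygonal gauge instead.

**Lemma 8.** *Every compact WDC set $S\subset\mathbb R^2$ has a separated pair.*

**Proof.** We first construct a local pair at a point $a\in\operatorname{bd}S$, which we take to be $0$. The disc $U$ from (F4) will be shrunk finitely many times.

*Step 1: division into angles.* By *arcs* we mean the two graphs over $x_1>0$ in case (B), and the halves $x_1>0$ and $x_1<0$ of the graphs in case (C). Within $U$ they lie in $S$ and cover $\operatorname{bd}S\setminus\{0\}$. Each arc has a unit tangent at $0$, and the two arcs of one sector have different tangents.

Let $\Omega$ be a finite set of unit vectors containing these tangents and $(\pm1,0)$, $(0,\pm1)$. Put
$$N(x)=\max_{\omega\in\Omega}\langle\omega,x\rangle,\qquad V_\omega=\{x:N(x)=\langle\omega,x\rangle\}.$$
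Choose open convex angles $K_\omega\supset V_\omega\setminus\{0\}$, with vertex $0$, such that $\langle\omega,\cdot\rangle>0$ on $K_\omega$ and $\overline{K_\omega}\cap\Omega=\{\omega\}$. For some $c\in(0,1]$,
$$N(x)-\langle\omega,x\rangle\ge2c|x|\qquad(\omega\in\Omega,\ x\notin K_\omega).\tag{5}$$
Shrink $U$ so that, in $U$, an arc with tangent $\omega$ misses $\overline{K_{\omega'}}$ for all $\omega'\neq\omega$.

We claim that each $\omega$ has a finite, possibly empty, family $\Psi_\omega$ of functions on $U$ with the following properties.

- **(α)** In $K_\omega\cap U$, the complement of $S$ is the disjoint union of the sets $\{\psi>0\}$, $\psi\in\Psi_\omega$, and each set $\{\psi=0\}$ lies in $S$.
- **(β)** Each $\psi$ has the form $\langle\nu_\psi,\cdot\rangle+A_\psi-B_\psi$. Here $A_\psi,B_\psi$ are convex with value and gradient $0$ at $0$, and $\nu_\psi$ is a unit vector equal or orthogonal to $\omega$.

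In case (C), consider one sector. If neither of its arcs has tangent $\omega$, the connected set $K_\omega\cap U$ is either disjoint from the sector or contained in it. In the latter case take $\psi=\langle\omega,\cdot\rangle$.

Otherwise suppose, by symmetry, that the right arc has tangent $\omega$. Let $\widetilde F(t)=F(t)$ for $t\ge0$ and $\widetilde F(t)=F'_+(0)t$ for $t<0$. Take
$$\psi(x)=\frac{x_2-\widetilde F(x_1)}{\sqrt{1+F'_+(0)^2}}.$$
On $K_\omega\cap U$ this has the same sign as $x_2-F(x_1)$. That is clear for $x_1\ge0$. The convex set $K_\omega\cap U\cap\{x_1\le0\}$, if nonempty, meets $\{x_1=0\}$, and neither function vanishes on it, so the signs agree there too. To obtain (β), subtract from the convex components of $F$ their right tangent lines at $0$, and extend them by zero to $t<0$.

In case (B), with $\omega$ the tangent of the arcs, take $x_2-F_2(x_1^+)$ and $F_1(x_1^+)-x_2$. For all other $\omega$, and in case (A), $K_\omega\cap U$ misses $S$ when $U$ is small, and we take $\langle\omega,\cdot\rangle$. This proves the claim.

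*Step 2: the local pair.* Let $k$ be the sum of all the $B_\psi$. The subgradients of $A_\psi$ and $B_\psi$ tend to $0$ at the origin. We may therefore assume that $k/c$ and all $A_\psi-B_\psi$ are $\frac1{10}$-Lipschitz on $U$. Define
$$H=k+N,\qquad G=k+\max\big(\{N\}\cup\{\langle\omega,\cdot\rangle+c\psi:\omega\in\Omega,\ \psi\in\Psi_\omega\}\big).$$
Both are convex, because each $k+c\psi$ is convex.

Call $(\omega,\psi)$ *active* at $x$ if $\langle\omega,x\rangle+c\psi(x)>N(x)$. In that case $\psi(x)>0$, and $x\in K_\omega$ by (5). Hence $x\notin S$. Conversely, if $x\in V_\omega\cap U$ and $x\notin S$, then (α) provides an active $(\omega,\psi)$. So $(G,H)$ is a local pair.

In Steps 3 and 4, let $x_n\notin S$, $x_n\to s\in S\cap U$, $p_n\in\partial G(x_n)$ and $p_n\to p$.

*Step 3: if $s=0$, then $p\notin\partial H(0)=\operatorname{co}\Omega$.* Passing to a subsequence, assume that $x_n/|x_n|\to z$, that all $x_n$ lie in one $V_\omega$, and that one $(\omega,\psi)$ is active at all $x_n$. Assume also that the same indices $(\omega',\psi')$ attain the maximum defining $G(x_n)$. Then $p$ is a convex combination of the corresponding vectors $\omega'+c\nu_{\psi'}$.

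Compare these indices with $(\omega,\psi)$ at $x_n$, divide by $|x_n|$ and pass to the limit. This gives
$$\langle p,z\rangle\ge N(z)+c\langle\nu_\psi,z\rangle,\qquad\langle\nu_\psi,z\rangle\ge0.$$
If $\langle\nu_\psi,z\rangle>0$, then $p\notin\operatorname{co}\Omega$. Otherwise, since $\langle\omega,z\rangle>0$, property (β) forces $\nu_\psi\perp\omega$ and $z=\omega$. For large $n$, the point $x_n$ then lies in no other $K_{\omega'}$, and by (α) only $(\omega,\psi)$ is active. So $p=\omega+c\nu_\psi$. Thus $|p|>1$, and again $p\notin\operatorname{co}\Omega$.

*Step 4: the case $s\ne0$.* Let $u_n$ be any Euclidean nearest point of $S$ to $x_n$. Put $r_n=|x_n-u_n|$ and $e_n=(x_n-u_n)/r_n$, and suppose $e_n\to e$. We show that
$$\langle p-\xi,e\rangle\ge c/2\qquad\text{for all }\xi\in\partial H(s).\tag{6}$$

The point $s$ lies on an arc, with tangent $\omega$ say, so it lies in no other $\overline{K_{\omega'}}$. Hence $s\in K_\omega$ and $N=\langle\omega,\cdot\rangle$ near $s$. Along a subsequence, one fixed $(\omega,\psi)$ is the only active index at $x_n$. The Lipschitz bounds give
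$$|p-\xi-c\nu_\psi|\le\tfrac3{10}c.$$

For large $n$, the open ball $B(x_n,r_n)$ misses $S$ and has its closure in $K_\omega\cap U$. By (α), $\psi>0$ on this ball and $\psi(u_n)=0$. Comparing $\psi(x_n)$ with $\psi(x_n-r_n\nu_\psi)\ge0$ and with $\psi(u_n)$, we get
$$\tfrac9{10}r_n\le\psi(x_n)\le r_n\big(\langle\nu_\psi,e_n\rangle+\tfrac1{10}\big).$$
So $\langle\nu_\psi,e\rangle\ge\frac45$, and (6) follows.

*Step 5: gluing.* Cover $\operatorname{bd}S$ by finitely many such discs with distinct centres, and remove from each disc the centres of the others. If $s$ is a centre, only one index occurs in (4), and Step 3 applies. Otherwise pass to a subsequence with $e_n\to e$. The vector $e$ does not depend on the disc, so (6) gives (4). Lemma 5 completes the proof. □

Theorem 1 of [5] assumes that $f$ is differentiable. For such $f$ there is a two-point test, which extends the midpoint description of prox-regular sets (see [19]). Write
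$$\Delta_g(u,v)=\tfrac12\big(g(u)+g(v)\big)-g\big(\tfrac{u+v}2\big).$$

**Lemma 9.** *Let $f$ be convex and differentiable. Then $S$ is $f$-prox-regular if and only if, for some $C$,*
$$d_S\big(\tfrac{u+v}2\big)\le C\,\Delta_h(u,v)\qquad(u,v\in S).\tag{7}$$

**Proof.** For $G$ as in Lemma 2, convexity gives $(G-h)(\frac{u+v}2)\le\Delta_h(u,v)$. Since $S$ is bounded, (2) implies (7).

Conversely, assume (7). Suppose that $p_n\to\nabla h(s)$ with $s\in S$, and that $u_n\ne v_n$ belong to $\pi_S^f(p_n)$. Since $\pi_S^f(\nabla h(s))=\{s\}$, both sequences tend to $s$. So do their midpoints $m_n$ and nearest points $w_n\in S$ to $m_n$. As $\nabla h$ is continuous,
$$0<\Delta_h(u_n,v_n)\le(h-p_n)(w_n)-(h-p_n)(m_n)=o(1)\,d_S(m_n).$$
This contradicts (7). □

**Lemma 10.** *A compact set $S\subset\mathbb R^2$ is $f$-prox-regular for some differentiable convex $f$ if and only if it is WDC and has no reentrant corner.*

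**Proof.** Suppose such an $f$ exists. Then $S$ is WDC by Lemmas 2 and 3. At a reentrant corner, take $u=(t,F(t))$ and $v=(-t,F(-t))$. The left side of (7) is at least a positive multiple of $t$, while the right side is $o(t)$. So there is no such corner.

Conversely, let $a\in\operatorname{bd}S$ be of type (C), and consider one sector $\{x_2>F(x_1)\}$. Since there are no reentrant corners, the positive part of the measure $F''$ has no atoms near $0$. Hence there is a convex $C^1$ function $A$ on $\mathbb R$ such that $A-F$ is convex near $0$. Suppose $u,v\in S$ are near $a$ and their midpoint $m$ lies in this sector. Then
$$d_S(m)\le m_2-F(m_1)\le\Delta_F(u_1,v_1)\le\Delta_A(u_1,v_1).$$
In case (B), the same argument applies on $x_1\ge0$ to $F_2$ and, after reflection, to $-F_1$. Isolated and interior points need no correction.

Summing over the sectors, we find for each $a\in S$ a convex $C^1$ function $k_a$ on $\mathbb R^2$ with $d_S(m)\le\Delta_{k_a}(u,v)$ for $u,v\in S$ near $a$. Take a finite subcover and put $f=2\sum k_a$. Then (7) holds when $|u-v|$ is below a Lebesgue number of the cover. For the remaining pairs, $\Delta_h$ has a positive lower bound by strict convexity and compactness. Now apply Lemma 9. □

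The following theorem collects the results.

**Theorem 1.** *Let $\mathbb R^d$, $d\ge2$, have a smooth and strictly convex norm, and let $S$ be nonempty and compact. Consider the statements:*

*(i) $S$ is $f$-prox-regular for some convex $f:\mathbb R^d\to\mathbb R$.*

*(ii) $S$ has a separated pair.*

*(iii) $S$ is WDC.*

*Then (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii). In particular, (i) does not depend on the norm. Moreover:*

*(a) If $d=2$, the three statements are equivalent. A differentiable $f$ exists exactly when, in addition, $S$ has no reentrant corner.*

*(b) A Lipschitz domain satisfies (i) if and only if it is a DC domain.*

*(c) Every finite union of convex polytopes satisfies (i) with a piecewise affine $f$.*

*(d) For every $d\ge3$, some set homeomorphic to a closed ball satisfies (iii) but not (i).*

*(e) If the norm is Euclidean, then for every $f$ as in (i), $\pi_S^f$ is Lipschitz on a neighbourhood of $Z_f$.*

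**Proof.** Lemma 2 gives (i) $\Rightarrow$ (ii), and Lemma 3 gives (ii) $\Rightarrow$ (iii). Let $(G,H)$ be a separated pair. Adding the convex $C^1$ function $\frac12\|\cdot\|^2$ to both members preserves (1), so Lemma 1 gives (i) with $f=2H$.

Part (a) follows from Lemmas 8 and 10, part (b) from Lemma 7, and part (c) from Lemma 4. Part (d) follows from Example 2 and the cone condition in Lemma 2. Part (e) follows from Lemmas 2 and 1. □

## 4. Conclusion

A suitable convex $f$ restores local uniqueness of the projection onto every compact polyhedron, compact DC domain and compact planar WDC set. Conversely, local uniqueness for any finite convex $f$ makes a compact set WDC. By [10, 11], Federer's curvature measures and kinematic formulas therefore extend to all these sets.

For general compact sets in dimension $d\ge3$, our characterization is analytic, and we have not obtained a purely geometric one. In particular, we do not know whether the two necessary conditions, being WDC and satisfying the exterior cone condition, are together sufficient. Infinite-dimensional spaces are not treated here.
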